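# A short error analysis of a FEM for optimal control of the fractional Laplace equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error estimates of Dohr, Kahle, Rogovs and Swierczynski for box-constrained optimal control of the spectral fractional Laplacian of order $s\in(0,1)$. As in their work, the domain is a convex polygon or polyhedron, the desired state lies in $\mathbb H^{3/2}(\Omega)$, and the control bounds are constants $a\le 0\le b$. The state is computed with linear finite elements and a sinc quadrature that is balanced with the mesh size. For the variational discretization we obtain the rate $h^{\min(2,3/2+2s-\varepsilon)}$ for control and state in $L^2(\Omega)$, and $h^{\min(2-s,3/2+s-\varepsilon)}$ for the state in $\mathbb H^s(\Omega)$. For piecewise constant controls we obtain the rate $h$. We quote no approximation result for fractional operators. A comparison of two minimizers reduces the finite element error to that of the Ritz projection for the Poisson problem. The meshes have to be shape-regular, but need not be quasi-uniform.

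## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex polygon or polyhedron. Fix $s\in(0,1)$, $\mu>0$, real numbers $a\le0\le b$ and a desired state $u_d\in L^2(\Omega)$. The problem is to minimize

$$J(u,z):=\frac12\|u-u_d\|_{L^2(\Omega)}^2+\frac\mu2\|z\|_{L^2(\Omega)}^2\tag{1.1}$$

over all pairs that satisfy the *state equation*

$$(-\Delta)^su=z\quad\text{in }\Omega\tag{1.2}$$

and the *control constraints*

$$z\in Z_{ad}:=\{v\in L^2(\Omega):a\le v\le b\text{ a.e. in }\Omega\}.\tag{1.3}$$

The operator in (1.2) is the spectral power of the Dirichlet Laplacian.

This operator is nonlocal, and numerical methods reduce it to local ones. Antil and Otárola [1] treated (1.1)–(1.3) by an extension to a cylinder over $\Omega$. Dohr, Kahle, Rogovs and Swierczynski [11] use the method of Bonito and Pasciak [7], which applies a sinc quadrature and finite elements to the Balakrishnan integral

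$$(-\Delta)^{-s}=\frac{\sin(s\pi)}{\pi}\int_0^\infty\nu^{-s}(\nu I-\Delta)^{-1}\,d\nu .$$

Their main theorem concerns the variational discretization. For $u_d\in\mathbb H^{3/2}(\Omega)$, quasi-uniform meshes and a balanced quadrature, it gives the order $\min(2,3/2+2s-\varepsilon)$ in $L^2(\Omega)$, and this order reduced by $s$ for the state in $\mathbb H^s(\Omega)$. A second theorem gives first order for piecewise constant controls.

Most of the work behind these theorems lies in two estimates for the state equation, which [11] quotes from [4, Theorem 4.2] and [6, Theorem 4.3]. The underlying analysis [6, 7, 8] covers far more general operators. It uses fractional powers of the discrete operator, the $H^1$-stability of the $L^2$-projection, the equivalence of discrete and continuous fractional norms, and the error theory of sinc quadrature on a complex strip. The shortest related argument we know is [3, Lemma 12]. It bounds the finite element error in $L^2$ on metric graphs by means of a resolvent identity, operator interpolation and the Balakrishnan integral.

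In this article we prove both theorems of [11], together with the estimates for the state equation that they need, without these tools. The main observation concerns the solution $w$ of $\nu w-\Delta w=f$. Its Galerkin approximation minimizes

$$\|\nabla(w-v_h)\|_{L^2(\Omega)}^2+\nu\|w-v_h\|_{L^2(\Omega)}^2,$$

while its Ritz projection minimizes the first term alone. So the second term cannot be larger for the Galerkin approximation than for the Ritz projection. This gives the estimates in $L^2(\Omega)$ and $\mathbb H^s(\Omega)$ together, for every $\nu>0$, and it remains to sum a geometric series. Since no inverse inequality occurs, shape-regular meshes suffice. The quadrature error is read off from an explicit Fourier series, and one perturbation inequality covers both discretizations of the control.

Several ingredients come from earlier work. The comparison of minimizers is the usual monotonicity argument for penalty methods. Its $L^2$ consequence also follows from the resolvent identity used in [3, 7, 8]. Applying the quadrature before discretizing in space is the order chosen in [2, 5], and the Fourier analysis of the trapezoidal rule is classical [16]. The perturbation inequality is a form of Hinze's argument [13]. Viewing a discretized control as a variational discretization with a modified operator follows [12, Section 4].

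Section 2 collects the optimality conditions and the regularity of the control. Section 3.1 treats the state equation. The main theorem is proved in Section 3.2, and its counterpart for piecewise constant controls in Section 3.3.

## 2 Existence and regularity of the optimal control

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Let $\{\varphi_j\}$ be an orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $0<\lambda_1\le\lambda_2\le\dots$. For $t\ge0$, the space $\mathbb H^t(\Omega)$ consists of all $v\in L^2(\Omega)$ with

$$\|v\|_t^2:=\sum_j\lambda_j^t\,(v,\varphi_j)^2<\infty .$$

For $0<t<1$ these are the functions whose extension by zero lies in $H^t(\mathbb R^n)$ [14]. For $1\le t\le2$, convexity gives $\mathbb H^t(\Omega)=H^t(\Omega)\cap H_0^1(\Omega)$ with equivalent norms, see e.g. [6, (8)–(9)]. The spaces are therefore those of [11]. We have $\|v\|_1=\|\nabla v\|$ and $\|v\|_r\le\lambda_1^{(r-t)/2}\|v\|_t$ for $r\le t$. Hölder's inequality gives

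$$\|v\|_r\le\|v\|^{1-r}\|\nabla v\|^r,\qquad v\in H_0^1(\Omega),\quad 0\le r\le1.\tag{2.1}$$

The solution operator $S$ of (1.2) is defined by $S\varphi_j=\lambda_j^{-s}\varphi_j$. It is self-adjoint on $L^2(\Omega)$, and $\|Sv\|_{t+2s}=\|v\|_t$.

Let $K$ be any bounded linear operator on $L^2(\Omega)$. The functional $z\mapsto J(Kz,z)$ is continuous and strongly convex. It thus has exactly one minimizer $z_K$ in the closed convex set $Z_{ad}$, and

$$\big(\mu z_K+K^*(Kz_K-u_d),\,z-z_K\big)\ge0\qquad\text{for all }z\in Z_{ad},\tag{2.2}$$

see [17, Chapter 2]. The optimal control and state of (1.1)–(1.3) are $\bar z:=z_S$ and $\bar u:=S\bar z$. We abbreviate

$$y:=\bar u-u_d,$$

so that $Sy$ is the adjoint state. For $K=S$, inequality (2.2) says that

$$\bar z=\operatorname{proj}_{[a,b]}(-\mu^{-1}Sy),\qquad\operatorname{proj}_{[a,b]}(v)=\tfrac12\big(a+b+|v-a|-|v-b|\big).\tag{2.3}$$

The following lemma serves only to show that the right-hand sides of the error estimates are finite. It uses the classical fact that $v\in H^t(\mathbb R^n)$ implies $|v|\in H^t(\mathbb R^n)$ for real-valued $v$ and $0<t<3/2$, see [9] and also [15].

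**Lemma 1** (regularity of the control)**.** *If $u_d\in\mathbb H^{3/2}(\Omega)$, then $\bar z\in\mathbb H^t(\Omega)$ for all $0\le t<3/2$.*

*Proof.* We first check that $\operatorname{proj}_{[a,b]}$ maps $\mathbb H^\tau(\Omega)$ into itself for $0\le\tau<3/2$. For $\tau\le1$ this holds because the map is $1$-Lipschitz and fixes $0$, so it does not increase the Sobolev–Slobodeckij norm of the extension by zero. For $1<\tau<3/2$, the quoted fact carries over to $H^\tau(\Omega)$ by extension and restriction. By (2.3) the map then preserves $H^\tau(\Omega)$, and it preserves $H_0^1(\Omega)$ as well.

Now let $\bar z\in\mathbb H^\tau(\Omega)$ for some $\tau\le t$. Then $Sy\in\mathbb H^{\tau+2s}(\Omega)$, and (2.3) gives $\bar z\in\mathbb H^{\min(\tau+2s,t)}(\Omega)$. Starting from $\tau=0$, we reach $t$ in finitely many steps. ∎

## 3 A priori error estimates

The discretization has two parameters, the mesh size $h$ and the quadrature step $k$. We keep them independent and measure the quadrature error by

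$$\eta:=e^{-\pi^2/(4k)}.$$

**Assumption 2.** *The desired state belongs to $\mathbb H^{3/2}(\Omega)$. The triangulations $\mathcal T_h$ of $\Omega$ are conforming and shape-regular, with largest element diameter $h<1$. The quadrature step satisfies $0<k\le1$.*

The constant $c$ may depend on $\Omega$, $s$, $\mu$, the shape regularity and the exponents in the statement at hand. It does not depend on $h$, $k$ or the functions involved.

### 3.1 Discretization of the state equation

Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions on $\mathcal T_h$. For $\nu>0$ and $f\in L^2(\Omega)$, let $G(\nu)f:=w\in H_0^1(\Omega)$ solve

$$(\nabla w,\nabla v)+\nu(w,v)=(f,v)\qquad\text{for all }v\in H_0^1(\Omega),\tag{3.1}$$

and let $G_h(\nu)f\in V_h$ be its Galerkin approximation. Both operators are self-adjoint on $L^2(\Omega)$, and $G(\nu)\varphi_j=(\lambda_j+\nu)^{-1}\varphi_j$. The discrete solution operator of [11] is

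$$S_h:=\sum_{l=-N_-}^{N_+}\omega_l\,G_h(\nu_l),\qquad\nu_l:=e^{kl},\qquad\omega_l:=\frac{\sin(s\pi)}{\pi}\,k\,e^{(1-s)kl},\tag{3.2}$$

with $N_+:=\lceil\pi^2/(4sk^2)\rceil$ and $N_-:=\lceil\pi^2/(4(1-s)k^2)\rceil$.

We need one fact about $V_h$. Let $R_hw\in V_h$ be the Ritz projection of $w\in H_0^1(\Omega)$, that is, the minimizer of $\|\nabla(w-v_h)\|$ over $v_h\in V_h$. Then

$$\|w-R_hw\|+h\|\nabla(w-R_hw)\|\le c\,h^\sigma\|w\|_\sigma,\qquad1\le\sigma\le2.\tag{3.3}$$

For $\sigma=1$ and $\sigma=2$ this is the textbook estimate of Céa and Aubin–Nitsche for the Poisson problem on a convex domain [10, Section 3.2]. For other $\sigma$, write $w=w'+w''$, where $w'$ contains the modes with $\lambda_j\le h^{-2}$. Both $h^2\|w'\|_2$ and $h\|w''\|_1$ are at most $h^\sigma\|w\|_\sigma$, and (3.3) follows.

The quadrature enters only through two scalar inequalities.

**Lemma 3** (sinc quadrature)**.** *For $0\le\gamma<2s$ there holds*

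$$\sum_{l\in\mathbb Z}\omega_l\,(\lambda_1+\nu_l)^{\gamma/2-1}\le c.\tag{3.4}$$

*Moreover,*

$$\sup_{\lambda\ge\lambda_1}\Big|\lambda^{-s}-\sum_{l=-N_-}^{N_+}\frac{\omega_l}{\lambda+\nu_l}\Big|\le c\,\eta.\tag{3.5}$$

*Proof.* For $\kappa>0$ and integers $N\ge0$, comparison with an integral gives

$$k\sum_{l>N}e^{-\kappa kl}\le\kappa^{-1}e^{-\kappa kN}.\tag{3.6}$$

The $l$-th term in (3.4) is at most $c\,k\,e^{-\kappa k|l|}$ with $\kappa=\min(1-s,\,s-\gamma/2)>0$. This proves (3.4).

For (3.5) we first sum over all integers. With $g(t):=e^{(1-s)t}/(1+e^t)$ we have

$$\sum_{l\in\mathbb Z}\frac{\omega_l}{\lambda+\nu_l}=\lambda^{-s}F(-\ln\lambda),\qquad F(t):=\frac{\sin(s\pi)}{\pi}\,k\sum_{l\in\mathbb Z}g(t+kl).$$

The function $F$ is continuous and $k$-periodic. Euler's integral $\int_{\mathbb R}e^{\zeta t}(1+e^t)^{-1}dt=\pi/\sin(\pi\zeta)$, valid for $0<\operatorname{Re}\zeta<1$, gives its Fourier coefficients:

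$$\hat F_m=\frac{\sin(s\pi)}{\pi}\int_{\mathbb R}g(t)\,e^{-2\pi imt/k}\,dt=\frac{\sin(s\pi)}{\sin(s\pi+2\pi^2im/k)}.$$

Thus $\hat F_0=1$, and $|\hat F_m|\le1/\sinh(2\pi^2|m|/k)$ for $m\neq0$. Summing over $m$ yields $|F-1|\le c\,e^{-2\pi^2/k}\le c\,\eta$.

The terms omitted in (3.5) are at most $k\,e^{-skl}$ for $l>N_+$ and at most $\lambda_1^{-1}k\,e^{-(1-s)k|l|}$ for $l<-N_-$. By (3.6) and the choice of $N_\pm$, they add up to at most $c\,\eta$. ∎

The next lemma is the central step.

**Lemma 4** (comparison with the Ritz projection)**.** *Let $\nu>0$ and $f\in L^2(\Omega)$. Set $w:=G(\nu)f$, $e:=w-G_h(\nu)f$ and $\rho:=w-R_hw$. Then*

$$\|e\|_r\le\|\rho\|^{1-r}\|\nabla\rho\|^r+\nu^{r/2}\|\rho\|,\qquad0\le r\le1.$$

*Proof.* Over $v_h\in V_h$, the function $R_hw$ minimizes $\|\nabla(w-v_h)\|^2$, and $G_h(\nu)f$ minimizes $\|\nabla(w-v_h)\|^2+\nu\|w-v_h\|^2$. Hence

$$\|\nabla\rho\|^2+\nu\|e\|^2\ \le\ \|\nabla e\|^2+\nu\|e\|^2\ \le\ \|\nabla\rho\|^2+\nu\|\rho\|^2 .$$

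It follows that $\|e\|\le\|\rho\|$ and $\|\nabla e\|\le\|\nabla\rho\|+\nu^{1/2}\|\rho\|$. Insert both into (2.1) and use the subadditivity of $x\mapsto x^r$. ∎

**Theorem 5** (approximation of the state)**.** *Let $0\le r\le s$, $1+r\le\beta\le2$ and $\delta\ge r$, and suppose that $\beta<\delta+2s$. Then*

$$\|(S-S_h)f\|_r\le c\,(h^{\beta-r}+\eta)\,\|f\|_\delta\qquad\text{for all }f\in\mathbb H^\delta(\Omega).$$

*Proof.* Put $\gamma:=\max(r,\beta-\delta)$, so that $r\le\gamma<2s$ and $0\le\beta-\gamma\le\delta$. Let $\nu>0$ and $w=G(\nu)f$. Lemma 4, combined with (3.3) for $\sigma=\beta$ and $\sigma=\beta-r$, gives

$$\|(G(\nu)-G_h(\nu))f\|_r\le c\,h^{\beta-r}\big(\|w\|_\beta+\nu^{r/2}\|w\|_{\beta-r}\big).$$

Since $\gamma\ge r$, both $\lambda_j^{\beta}$ and $\nu^{r}\lambda_j^{\beta-r}$ are at most $\lambda_j^{\beta-\gamma}(\lambda_j+\nu)^{\gamma}$. Using $(w,\varphi_j)=(f,\varphi_j)/(\lambda_j+\nu)$ and $\gamma<2$, we find

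$$\|w\|_\beta+\nu^{r/2}\|w\|_{\beta-r}\le2(\lambda_1+\nu)^{\gamma/2-1}\|f\|_{\beta-\gamma}\le c\,(\lambda_1+\nu)^{\gamma/2-1}\|f\|_\delta .$$

Now write

$$(S-S_h)f=\Big(S-\sum_{l=-N_-}^{N_+}\omega_lG(\nu_l)\Big)f+\sum_{l=-N_-}^{N_+}\omega_l\big(G(\nu_l)-G_h(\nu_l)\big)f .$$

The first operator on the right is diagonal in the basis $\{\varphi_j\}$, so (3.5) bounds its contribution by $c\,\eta\|f\|_r\le c\,\eta\|f\|_\delta$. By the two preceding estimates and (3.4), the second sum contributes at most $c\,h^{\beta-r}\|f\|_\delta$. ∎

**Lemma 6** (stability)**.** *For $0\le r\le s$ and $f\in L^2(\Omega)$ there holds $\|S_hf\|_r\le c\,\|f\|$.*

*Proof.* It suffices to take $r=s$. Testing the Galerkin equation for $w_h=G_h(\nu)f$ with $w_h$ gives

$$(\lambda_1+\nu)\|w_h\|^2\le\|\nabla w_h\|^2+\nu\|w_h\|^2\le\|f\|\,\|w_h\|.$$

Hence $\|w_h\|\le(\lambda_1+\nu)^{-1}\|f\|$ and $\|\nabla w_h\|\le(\lambda_1+\nu)^{-1/2}\|f\|$. By (2.1) we get $\|w_h\|_s\le(\lambda_1+\nu)^{s/2-1}\|f\|$. The claim follows from (3.4) with $\gamma=s$. ∎

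### 3.2 Variational discretization

In this scheme $S$ is replaced by $S_h$ and the admissible set is kept:

$$\bar z_h:=\operatorname*{arg\,min}_{z\in Z_{ad}}J(S_hz,z),\qquad\bar u_h:=S_h\bar z_h.\tag{3.7}$$

We estimate the effect of such a replacement for an arbitrary operator, which will also serve in Section 3.3.

**Lemma 7** (perturbation of the solution operator)**.** *Every bounded linear operator $K$ on $L^2(\Omega)$ satisfies*

$$\mu\|\bar z-z_K\|^2\le\frac1\mu\|(S-K^*)y\|^2+\frac12\|(S-K)\bar z\|^2 .$$

*Proof.* Let $d:=\bar z-z_K$, so that $Kz_K-u_d=y+(K-S)\bar z-Kd$. Take $z=\bar z$ in (2.2) for $K$, take $z=z_K$ in (2.2) for $S$, and add. This yields

$$\begin{aligned}\mu\|d\|^2&\le\big(K^*(Kz_K-u_d)-Sy,\,d\big)\\&=\big((K^*-S)y,\,d\big)+\big((K-S)\bar z,\,Kd\big)-\|Kd\|^2\\&\le\frac\mu2\|d\|^2+\frac1{2\mu}\|(S-K^*)y\|^2+\frac14\|(S-K)\bar z\|^2,\end{aligned}$$

where the last step is Young's inequality. Absorb the first term on the left. ∎

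We can now prove the main theorem of [11].

**Theorem 8.** *Let Assumption 2 hold, let $0<\varepsilon<\varepsilon'\le1/2$, and let $(\bar u_h,\bar z_h)$ be given by (3.7). With $M:=\|\bar z\|_{3/2-\varepsilon}+\|u_d\|_{3/2-\varepsilon}$, which is finite by Lemma 1, there holds*

$$\begin{aligned}\|\bar z-\bar z_h\|&\le c\,\big(h^{\min(2,\,3/2+2s-\varepsilon')}+\eta\big)M,\\\|\bar u-\bar u_h\|&\le c\,\big(h^{\min(2,\,3/2+2s-\varepsilon')}+\eta\big)M,\\\|\bar u-\bar u_h\|_s&\le c\,\big(h^{\min(2-s,\,3/2+s-\varepsilon')}+\eta\big)M.\end{aligned}$$

*If the quadrature is balanced, meaning that $\eta$ is at most a constant times the accompanying power of $h$, then $\eta$ can be omitted. This is the case whenever $k\le\pi^2/(8|\ln h|)$.*

*Proof.* Let $\delta:=3/2-\varepsilon$ and $\beta:=\min(2,\,3/2+2s-\varepsilon')$. Then $\delta\ge s$, $1+s\le\beta\le2$ and $\beta<\delta+2s$. So Theorem 5 applies with $r=0$ and with $r=s$. Also $\|y\|_\delta\le\|S\bar z\|_\delta+\|u_d\|_\delta\le cM$. Lemma 7 with $K=K^*=S_h$ therefore gives

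$$\|\bar z-\bar z_h\|\le c\,\big(\|(S-S_h)y\|+\|(S-S_h)\bar z\|\big)\le c\,(h^\beta+\eta)M .$$

For the state we use $\bar u-\bar u_h=(S-S_h)\bar z+S_h(\bar z-\bar z_h)$ and Lemma 6 to get

$$\|\bar u-\bar u_h\|_r\le\|(S-S_h)\bar z\|_r+c\,\|\bar z-\bar z_h\|,\qquad r\in\{0,s\}.\tag{3.8}$$

By Theorem 5 and the estimate for the control, the right-hand side is at most $c\,(h^{\beta-r}+\eta)M$. Finally, $k\le\pi^2/(8|\ln h|)$ is equivalent to $\eta\le h^2$. ∎

### 3.3 The fully discrete scheme

Let $Z_h$ be the space of piecewise constant functions on $\mathcal T_h$. The discrete solution is now

$$\bar z_h:=\operatorname*{arg\,min}_{z\in Z_h\cap Z_{ad}}J(S_hz,z),\qquad\bar u_h:=S_h\bar z_h.\tag{3.9}$$

The $L^2$-orthogonal projection $Q_h$ onto $Z_h$ takes the mean value on each element. Hence it maps $Z_{ad}$ into $Z_h\cap Z_{ad}$, and Poincaré's inequality gives

$$\|v-Q_hv\|\le c\,h\|\nabla v\|,\qquad v\in H^1(\Omega).\tag{3.10}$$

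**Theorem 9.** *Let Assumption 2 hold, let $0<\varepsilon\le1/2$, and let $(\bar u_h,\bar z_h)$ be given by (3.9). With $M':=\|\bar z\|_1+\|u_d\|_{\max(0,\,1-2s+\varepsilon)}$ there holds*

$$\|\bar z-\bar z_h\|+\|\bar u-\bar u_h\|+\|\bar u-\bar u_h\|_s\le c\,(h+\eta)M'.$$

*The term $\eta$ can be omitted if $\eta\le c\,h$, in particular if $k\le\pi^2/(4|\ln h|)$.*

*Proof.* Let $K:=S_hQ_h$. For every $z\in Z_{ad}$ we have $\|Q_hz\|\le\|z\|$, and therefore

$$J(Kz,z)\ge J(S_hQ_hz,Q_hz)\ge J(S_h\bar z_h,\bar z_h)=J(K\bar z_h,\bar z_h).$$

Thus $\bar z_h=z_K$. The two terms in Lemma 7 are

$$\begin{aligned}(S-K^*)y&=(I-Q_h)Sy+Q_h(S-S_h)y,\\(S-K)\bar z&=(S-S_h)\bar z+S_h(I-Q_h)\bar z.\end{aligned}\tag{3.11}$$

Decreasing $\varepsilon$ strengthens the claim, so we may assume $\varepsilon\le2s$. Then $\delta:=\max(0,\,1-2s+\varepsilon)$ satisfies $\delta\le1<\delta+2s$, which implies $\|Sy\|_1\le c\,\|y\|_\delta\le cM'$. We apply Theorem 5 to $y\in\mathbb H^\delta(\Omega)$ with $(r,\beta)=(0,1)$, and to $\bar z\in\mathbb H^1(\Omega)$ with $(r,\beta)=(s,1+s)$. This gives

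$$\|(S-S_h)y\|+\|(S-S_h)\bar z\|_s\le c\,(h+\eta)M'.\tag{3.12}$$

By (3.10), (3.12) and Lemma 6, both expressions in (3.11) have $L^2$-norm at most $c\,(h+\eta)M'$. Lemma 7 now yields the estimate for the control. Inequality (3.8) holds for the present scheme as well, and with (3.12) it yields the two estimates for the state. ∎

**Remark 10.** In [11] the numbers $\varepsilon<\varepsilon'$ are arbitrarily small and the quadrature is balanced with $k\in\mathcal O(|\ln h|^{-1})$. Theorems 8 and 9 therefore contain the two error theorems for the control problem in that paper.

The constant in the balancing needs some care. The quadrature error is quoted in [11] as $e^{-\pi^2/(2k)}$, but this rate belongs to the larger truncation indices of [6, Remark 3.1]. For the indices $N_\pm$ of [11], the order $\eta$ in (3.5) is sharp. Indeed, the full sum has error $\mathcal O(\eta^8)$ and all omitted terms are positive. For fixed $\lambda$, those with $l>N_+$ add up to at least a positive constant times $e^{-sk(N_++1)}\ge e^{-2}\eta$. If $N_\pm$ are doubled, the proofs above hold unchanged with $e^{-\pi^2/(2k)}$ in place of $\eta$.
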